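# One Short Proof of the Reaching Time Bounds for Variable Structure and Unit Vector Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geromel, Hsu and Nunes gave matrix inequalities under which Variable Structure Control (VSC) and Unit Vector Control (UVC) stabilize the plant $\dot\sigma = Bu+f$, with $\|f\|\le\delta$, within an explicit finite time. We prove both of their theorems, with the same constants, by a single elementary argument: a norm is compared with one of its supporting linear functions, backwards in time. The proof needs no case analysis of sliding motions, no lemma on Rayleigh quotients and no nonlinear differential inequality. It covers every Filippov solution, and it allows nonstrict matrix inequalities and measurable disturbances.

## I. Introduction

The recent paper [1] bases the design of multivariable sliding mode controllers on two reaching time theorems, one for VSC [2] and one for UVC [3]. Each assumes a matrix inequality condition on the gain and a norm bound on the disturbance. The purpose of this note is to give them a common and simpler proof.

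For VSC, the Lyapunov function is the weighted $\ell_1$ norm of [4], which is not differentiable where sliding takes place. The proof in [1] computes its forward derivative and distinguishes three situations: no component of the state vanishes, a component vanishes on an interval, or a component vanishes with nonzero velocity. The disturbance free proof in [5], which follows [4], makes a similar division after introducing an equivalent control. Related results on discontinuous neural networks [6], [7] rely on a nonsmooth Lyapunov calculus. For UVC, the proof in [1] is a separate one. It differentiates a quadratic function, bounds a product of Rayleigh quotients by Lemma 1 of [8], and integrates a nonlinear differential inequality.

These steps can be avoided by looking backwards in time. An upper bound on the forward derivative of a norm must account for all its supporting linear functions, whereas any one of them bounds the backward derivative. For both control laws, the switching signal itself supplies one. The lemma of [8] is then replaced by the evaluation of a quadratic form at one vector.

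The ingredients are classical. The supporting function argument is the one behind the chain rule for convex functions of Brezis [9, Lemme 3.3], and the half that we need is the one-line inequality (7) below. The theorems, the Lyapunov functions (up to a square root) and the completion of squares are taken from [1]. Our contribution is the shorter common route. Apart from the definition and existence of Filippov solutions, it uses only the Cauchy–Schwarz inequality and the fundamental theorem of calculus for absolutely continuous functions.

Section II states the problem and gives the common part of the proof. Sections III and IV complete it for VSC and UVC, respectively. Section V uses the proof to explain a numerical observation of [1], and Section VI concludes.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $I_n$ for the identity matrix. Inequalities between symmetric matrices refer to the semidefinite order. A solution always means a Filippov solution [10], which is in particular locally absolutely continuous.

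## II. Problem Statement

Given $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$, the feedback $u=K\varphi(\sigma)$ produces the closed loop

$$\dot\sigma = BK\varphi(\sigma)+f(t),\qquad \sigma(0)=\sigma_0\in\mathbb R^n, \tag{1}$$

where $\varphi$ is one of the two switching functions defined below. The disturbance is measurable and satisfies, for some $\delta\ge0$,

$$\|f(t)\|\le\delta,\qquad t\ge0. \tag{2}$$

The right-hand side of (1) is bounded and measurable, so solutions exist and extend to $[0,\infty)$ [10]. Uniqueness is not needed. The *reaching time* $T_r(\sigma_0)$ is the least time from which all solutions starting at $\sigma_0$, under all such disturbances, stay at zero. The origin is *globally finite-time stable* if it is Lyapunov stable and $T_r(\sigma_0)<\infty$ for every $\sigma_0$.

By Filippov's definition, for almost every $t$ the velocity lies in the closed convex hull of the values that the right-hand side takes on any neighborhood of $\sigma=\sigma(t)$. Hence

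$$\dot\sigma = BKs+f, \tag{3}$$

where $s$ may be taken in any compact convex set containing the values of $\varphi$ near $\sigma$. If $\varphi$ is continuous at $\sigma$, we may take $s=\varphi(\sigma)$.

For any symmetric $P$ and any $\mu>0$, expanding $\|\mu Ps-f\|^2\ge0$ gives $2s^TPf\le\mu s^TP^2s+\delta^2/\mu$. Therefore

$$2s^TP\dot\sigma\le s^T\big(K^TB^TP+PBK+\mu P^2\big)s+\delta^2/\mu. \tag{4}$$

To turn (4) into a time bound, say that a vector $g$ *supports* a norm $V$ at $\sigma$ if

$$g^Tx\le V(x)\ \text{ for all }x\in\mathbb R^n,\qquad g^T\sigma=V(\sigma). \tag{5}$$

**Lemma 1.** *Let $V$ be a norm, let $c>0$, and let $\sigma:[0,\infty)\to\mathbb R^n$ be locally absolutely continuous. Suppose that, for almost every $t$ with $\sigma(t)\ne0$, some $g$ supporting $V$ at $\sigma(t)$ satisfies $g^T\dot\sigma(t)\le-c$. Then*

$$V(\sigma(t))\le\max\{V(\sigma(0))-ct,\ 0\},\qquad t\ge0. \tag{6}$$

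*Proof.* Norms are Lipschitz, so $y(t)=V(\sigma(t))$ is locally absolutely continuous. If $g$ supports $V$ at $\sigma(t)$ and $0<h<t$, then (5) gives

$$y(t)-y(t-h)\le g^T\big(\sigma(t)-\sigma(t-h)\big). \tag{7}$$

Divide by $h$ and let $h\to0^+$. This shows that $\dot y\le-c$ almost everywhere on $\{y>0\}$ and, with $g=0$, that $\dot y\le0$ almost everywhere on $\{y=0\}$. Thus $y$ is nonincreasing. If $y(t)>0$, then $y>0$ on all of $[0,t]$, and integration gives $y(t)\le y(0)-ct$. ∎

If (6) holds for all solutions, then the norm $V(\sigma(t))$ never exceeds $V(\sigma_0)$ and vanishes for $t\ge V(\sigma_0)/c$. The origin is then globally finite-time stable, with $T_r(\sigma_0)\le V(\sigma_0)/c$. It remains to exhibit $g$ for each control law.

## III. Variable Structure Control (VSC)

Here $\varphi_j(\sigma)=\operatorname{sign}(\sigma_j)$ for $j=1,\dots,n$. The nonzero components of $\sigma$ keep their signs near $\sigma$, so (3) holds with $s$ in the compact convex set

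$$|s_j|\le1,\qquad s_j\sigma_j=|\sigma_j|,\qquad j=1,\dots,n. \tag{8}$$

The following statement contains Theorem 1 of [1].

**Theorem 1.** *Suppose that $P_d=\operatorname{diag}(p_1,\dots,p_n)>0$ and the scalars $\omega,\mu>0$ satisfy $\omega\mu>\delta^2$ and*

$$K^TB^TP_d+P_dBK+\omega I_n+\mu P_d^2\le0. \tag{9}$$

*Then, under VSC and the disturbance bound (2), the origin of (1) is globally finite-time stable and*

$$T_r(\sigma_0)\le\frac{2\mu\,v(\sigma_0)}{\omega\mu-\delta^2},\qquad\text{where } v(\sigma)=\sum_{j=1}^np_j|\sigma_j|.$$

*Proof.* Let $\sigma\ne0$ and take $g=P_ds$. By (8), we have $g^Tx=\sum_jp_js_jx_j\le v(x)$ with equality at $x=\sigma$, so $g$ supports the norm $v$ at $\sigma$. Some $\sigma_j$ is nonzero, so (8) also gives $\|s\|\ge1$. By (4) and (9),

$$2g^T\dot\sigma\le-\omega\|s\|^2+\delta^2/\mu\le-(\omega\mu-\delta^2)/\mu. \tag{10}$$

Apply Lemma 1 with $V=v$ and $c=(\omega\mu-\delta^2)/(2\mu)$. ∎

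**Remark 1.** Working with $s$ instead of $\operatorname{sign}(\sigma)$ also repairs a step of the original proof. Take

$$BK=\begin{bmatrix}-3&1\\-1&-3\end{bmatrix},\qquad f=\begin{bmatrix}0\\2\end{bmatrix},\qquad \sigma_0=\begin{bmatrix}1\\0\end{bmatrix}.$$

The hypotheses hold strictly with $P_d=I_2$, $\delta=2$ and $\omega=\mu=2.9$. The solution slides on $\sigma_2=0$ with $s=[1\ \ 1/3]^T$, so that $\dot v=-8/3$. The first line of [1, eq. (10)], read with the convention $\operatorname{sign}(0)=0$ adopted there, would require $\dot v<-2.9$. That line can therefore fail during sliding, although the final bound of [1] is correct.

## IV. Unit Vector Control (UVC)

Here $\varphi(\sigma)=\sigma/\|\sigma\|$ for $\sigma\ne0$, and $\varphi(0)=0$. This function is continuous away from the origin, so for $\sigma\ne0$ equation (3) holds with $s=\sigma/\|\sigma\|$. The following statement contains Theorem 2 of [1].

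**Theorem 2.** *Suppose that the symmetric matrices $P,W>0$ and the scalars $\omega,\rho,\mu>0$ satisfy*

$$K^TB^TP+PBK+\mu^{-1}\delta^2I_n+\mu P^2+W\le0 \tag{11}$$

*and*

$$\begin{bmatrix}\omega W-\rho P&I_n\\ I_n&\rho I_n\end{bmatrix}\ge0. \tag{12}$$

*Then, under UVC and the disturbance bound (2), the origin of (1) is globally finite-time stable and*

$$T_r(\sigma_0)\le\omega\sqrt{\sigma_0^TP\sigma_0}.$$

*Proof.* Let $V(x)=\sqrt{x^TPx}$. For $\sigma\ne0$, put $r=V(s)>0$ and take $g=Ps/r$. The Cauchy–Schwarz inequality $s^TPx\le rV(x)$ is an equality at $x=\sigma=\|\sigma\|s$, so $g$ supports $V$ at $\sigma$. Since $\|s\|=1$, evaluating (12) at the vector $[s^T\ \ {-r}s^T]^T$ gives

$$0\le(\omega s^TWs-\rho r^2)-2r+\rho r^2=\omega s^TWs-2r. \tag{13}$$

By (4), (11) and (13),

$$2r\,g^T\dot\sigma\le-s^TWs\le-2r/\omega.$$

Apply Lemma 1 with $c=1/\omega$. ∎

**Remark 2.** Inequalities (9) and (11) are affine in $B$. If they hold at matrices $B_1,\dots,B_N$ with common values of the other variables, then the theorems apply to every $B$ in the convex hull of these matrices. The robust design procedures of [1] come from these vertex conditions by algebraic manipulations, and they need no change.

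## V. Illustrative Example

The proofs show where accuracy is lost. Consider the visual servoing example of [1] with $\delta=0$, $\sigma_0=[1\ \ 1]^T$ and

$$B(\phi)=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix},\qquad|\phi-\bar\phi|\le\pi/4,\qquad\bar\phi=\pi/6.$$

Up to numerical precision, both gains computed there have the form $K=-kB(\bar\phi)^T$ with $k>0$. For such a gain, put $\kappa=k/\sqrt2$. Then $K^TB^T+BK\le-2\kappa I_2$, with equality at the extreme angle $\phi=\bar\phi+\pi/4$, where

$$BK=-\kappa\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$

- **VSC ($k\approx6.564$).** Take $P_d=I_2$ and $\omega=2\kappa-\mu$ in Theorem 1, and let $\mu\to0^+$. This gives $T_r(\sigma_0)\le2/\kappa\approx0.431$. At the extreme angle, a solution moves to $[0\ \ 1]^T$ with $s=[1\ \ 1]^T$ and then to the origin with $s=[-1\ \ 1]^T$, arriving at time $1/\kappa\approx0.215$. The factor of two, seen by simulation in [1], arises because $\|s\|^2=2$ along this solution while (10) uses only $\|s\|^2\ge1$.

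- **UVC ($k\approx5.324$).** Take $P=I_2$, $\rho=1$, $W=(2\kappa-\mu)I_2$ and $\omega=2/(2\kappa-\mu)$ in Theorem 2, and let $\mu\to0^+$. This gives $T_r(\sigma_0)\le\sqrt2/\kappa\approx0.376$. At the extreme angle, $\frac{d}{dt}\|\sigma\|=s^TBKs=-\kappa$ until the origin is reached. The bound is therefore attained, which accounts for the accuracy reported in [1] for this example.

## VI. Conclusions

Both reaching time theorems of [1] follow from the completed square (4) and the backward difference (7), under their original matrix conditions or the nonstrict versions of them. The two cases differ in the norm and its supporting vector, which is $P_ds$ for VSC and $Ps/\sqrt{s^TPs}$ for UVC. Sliding motions need no separate treatment. Since Lemma 1 holds for every norm, it may also be useful in the search for less conservative VSC Lyapunov functions proposed in [1].
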